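\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

\title{Projected vs Plain Gradient Descent in Soft-Label Training:\\
A Cubic Gap in the Neuron Requirement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{mandal} showed that a two-layer ReLU student, trained on the soft labels of a kernel teacher with margin $\gamma$, reaches any fixed classification error with $\tilde O(\gamma^{-2})$ neurons. Their algorithm projects every neuron back near its initial value after each step. Do soft labels make this projection unnecessary? We show that they do not. For widths $m$ up to $\gamma^{-6}/\mathrm{polylog}(1/\gamma)$, we construct a dataset in constant dimension and an admissible teacher on which plain gradient descent, with any step size $\eta\le1$, misclassifies a constant fraction of the training set at each of its first $\Omega(\sqrt m/(\eta\gamma))$ iterations. For widths up to $\gamma^{-3}/\mathrm{polylog}(1/\gamma)$, it fails forever. Together with a matching upper bound, this shows that plain gradient descent needs $\tilde\Theta(\gamma^{-6})$ neurons, even when given nearly the square of the training time of the projected method. For KL risk $\beta$, the requirement rises from $\tilde O(\beta^{-1})$ to $\tilde\Theta(\beta^{-3})$. On the datasets that attain these bounds, the same student trained by plain gradient descent on \emph{hard} labels reaches zero training error.
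\end{abstract}

\noindent\textbf{Keywords:} Knowledge Distillation, Gradient Descent, Neural Tangent Kernel, Lower Bounds

\section{Introduction}

In knowledge distillation, a small student network is fitted to the class probabilities of a large teacher \citep{hinton}. \citet{mandal} gave a quantitative account of why this can save neurons. Their teacher is an infinite-width neural tangent kernel (NTK) predictor with bounded weights and margin $\gamma$. They prove that $\tilde O(1/\beta)$ student neurons suffice for KL risk $\beta$, and hence that $\tilde O(1/(\gamma^2\epsilon))$ neurons suffice for classification error $\epsilon$. Their bound for hard labels is $\tilde O(\gamma^{-4})$.

Their explanation is that soft labels keep the weights near initialization, where the features are good. Their theorems, however, concern projected gradient descent (PGD), which forces each of the $m$ neurons to stay within $1/\sqrt m$ of its starting point. If the explanation applies without this constraint, then the same bounds should hold for plain gradient descent (GD). There is reason to hope so. The labels are noiseless, the logits are bounded, and a nearly perfect student already lies inside the constraint set.

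We determine how much of the guarantee survives without the projection. We make three contributions.
\begin{enumerate}
\item We prove a lower bound for GD on soft labels (Theorem~\ref{thm:lower}). Ignoring logarithms, GD can keep a constant training error until time $\sqrt m/\gamma$ when $m\le\gamma^{-6}$, and for all time when $m\le\gamma^{-3}$. So the $\tilde O(\gamma^{-2})$ bound fails for GD however long it is run.
\item We show that the exponent $6$ is exact, for all training times from order $\gamma^{-2}$ to nearly $\gamma^{-4}$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor}). In this range, removing the projection cubes the bound of \citet{mandal}.
\item We show that under GD the advantage of soft labels can be reversed. On the same dataset and at the same width, hard labels give zero error while soft labels still give constant error (Proposition~\ref{prop:hard}).
\end{enumerate}

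\subsection{Related Work}

Distillation has been analyzed for linear students by \citet{phuong} and for linearized wide students by \citet{jizhu}. The features are fixed in these models, so the effect studied here cannot occur in them.

For hard labels, \citet{jt} proved that width $\tilde O(\gamma^{-8})$ suffices for GD. \citet{munteanu} and \citet{telgarsky} obtained $\tilde O(\gamma^{-2})$ under other scalings of the network. \citet{munteanu} also proved an $\Omega(\gamma^{-1})$ lower bound that holds for every training method, and we borrow their observation that three nearby points labeled $+,-,+$ need a kink between them. A bound that holds for every method cannot separate GD from PGD.

The closest comparison of the two algorithms is by \citet{cayci}, for temporal-difference learning with the same class of bounded targets. For root-mean-square error $\varepsilon$, they obtain width $\tilde O(\varepsilon^{-2})$ with per-neuron projection and $\tilde O(\varepsilon^{-6})$ without it. Both are upper bounds. The exponent $6$ also appears in the $m^{-1/6}$ linearization error of ReLU networks on a Frobenius ball \citep{als,jlt}. Our upper bound is a routine combination of that estimate with the descent argument of \citet{jt}. The new part of this paper is the lower bound, which shows that GD really incurs an error of this order on a bounded teacher.

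\citet{holzmuller} and \citet{boursier} exhibit wide ReLU networks that gradient methods drive to poor linear fits, under He initialization and small initialization respectively. They do not give a width threshold in terms of the NTK margin. We know of no earlier lower bound separating projected from plain training in the present model.

\section{Preliminary Observations}\label{sec:prelim}

This section explains the exponents in Table~\ref{tab} heuristically. It is not used in the proofs.

The ReLU satisfies $\sigma(s)-\sigma(-s)=s$. Hence two inputs $x$ and $-x$ with opposite residuals exert the same force on every neuron, whichever of them activates it. The forces of several such pairs can cancel up to a factor $\kappa\ll1$. Residuals of size $\kappa$ then persist for time $\kappa^{-2}$, and a typical neuron moves by about $1/\sqrt m$, as it would under PGD.

Now tilt one input by a small angle $\theta$. The cancellation fails for the neurons in a wedge of Gaussian measure about $\theta$. These neurons can travel a distance $1/(\kappa\sqrt m)$, so they leave the wedge if $\theta\lesssim1/(\kappa\sqrt m)$. Their departure changes the output by about $\sqrt m\,\theta^2$, which must not exceed the residual $\kappa$ that drives them. The largest error allowed by these two constraints has $\kappa=m^{-1/6}$ and $\theta=m^{-1/3}$. The main difficulty is to stop the neurons from returning to correct it.

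\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Labels & Algorithm & Time $\eta T$ & Neurons & Source\\
\midrule
soft & PGD & $O(\gamma^{-2})$ & $\tilde O(\gamma^{-2})$ & \citet{mandal}\\
hard & PGD & $O(\gamma^{-2})$ & $\tilde O(\gamma^{-4})$ & \citet{mandal}\\
soft & GD & $\Theta(\gamma^{-2})$ to nearly $\gamma^{-4}$ & $\tilde\Theta(\gamma^{-6})$ & this paper\\
soft & GD & unlimited & $\tilde\Omega(\gamma^{-3})$ & this paper\\
\bottomrule
\end{tabular}
\caption{Worst-case neuron requirement for a fixed small classification error.}\label{tab}
\end{table}

\section{Theoretical Results}

We first recall the model of \citet{mandal}. We then state the bounds, compare them with projected and hard-label training, and sketch the main proof.

\subsection{Model and Assumptions}

The student is
\[
f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(W_j^\top x),\qquad \sigma(s)=\max(0,s),
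\]
with $m$ even. The initialization is symmetric: independently for $j\le m/2$, we draw $a_j=-a_{j+m/2}$ uniformly from $\{\pm1\}$ and $W_j(0)=W_{j+m/2}(0)$ from $\mathcal N(0,I_d)$. Only $W$ is trained. The dataset is $\{(x_i,y_i)\}_{i=1}^n$ with $0<\norm{x_i}\le1$ and $y_i\in\{\pm1\}$, and we write $f_i(W)=f(x_i;W)$.

For maps $g,g':\R^d\to\R^d$, let $\ip g{g'}=\E[g(w)^\top g'(w)]$ with $w\sim\mathcal N(0,I_d)$, and let $\norm g^2=\ip gg$. The NTK feature of $x_i$ is $\phi_i(w)=x_i\ind(w^\top x_i>0)$. A \emph{teacher} is a measurable map $v$ with $\norm{v(w)}\le1$ for all $w$. Its logits are $z_i=\ip{\phi_i}v$, and it has \emph{margin $\gamma$} if $y_iz_i\ge\gamma$ for all $i$. With $\mu(s)=1/(1+e^{-s})$, the KL risk and the classification error are
\[
R^{KL}(W)=\frac1n\sum_i \mathrm{KL}\big(\mu(z_i)\,\Vert\,\mu(f_i(W))\big),\qquad
R(W)=\frac1n\sum_i\ind\big(y_if_i(W)\le0\big).
\]
We have $|z_i|\le\frac12$, and $\mu(s)-\frac12\ge s/5$ on $[0,\frac12]$. Pinsker's inequality therefore gives
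\begin{equation}\label{eq:pinsker}
R(W)\le 13\,\gamma^{-2}R^{KL}(W).
\end{equation}
Let $r_t\in\R^n$ be the residual vector, $r_{t,i}=\mu(z_i)-\mu(f_i(W(t)))$. GD on $R^{KL}$ with step size $\eta\in(0,1]$ is
\begin{equation}\label{eq:gd}
W_j(t+1)=W_j(t)+\frac{\eta a_j}{\sqrt m}\,G_t(W_j(t)),\qquad G_t(w)=\frac1n\sum_i r_{t,i}\,\phi_i(w).
\end{equation}
We call $\eta t$ the \emph{training time}. Soft-label PGD follows each step by a projection onto $\{W:\norm{W_j-W_j(0)}\le1/\sqrt m\text{ for all }j\}$.

\subsection{Neuron Requirement Without Projection}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $d$, $m_0$ and $\epsilon_0>0$ with the following property. Let $m\ge m_0$ be even and let
\[
0<\gamma\le\frac{m^{-1/6}}{200\ln^2m}.
\]
Then there are a dataset of $n=O(m^{1/3})$ inputs in $\R^d$, with norms in $[\frac12,1]$, and a teacher with margin $\gamma$, such that for each $\eta\in(0,1]$ the iterates \eqref{eq:gd} satisfy the following with probability at least $0.99$.
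\begin{enumerate}
\item[(a)] If $\gamma>m^{-1/3}/(200\ln m)$, then $R(W(t))\ge\epsilon_0$ for every $t$ with $\eta t\le\sqrt m/(200\gamma)$.
\item[(b)] If $\gamma\le m^{-1/3}/(200\ln m)$, then $R(W(t))\ge\epsilon_0$ for every $t\ge0$.
\end{enumerate}
By \eqref{eq:pinsker}, the same iterates have $R^{KL}(W(t))\ge\epsilon_0\gamma^2/13$.
\end{theorem}

The length of the failure in (a) grows with the width. The next theorem shows that the effect ends once $m$ reaches order $\gamma^{-6}$.

\begin{theorem}\label{thm:upper}
Let $\beta,\delta\in(0,1)$ and $\eta\in(0,1]$. Suppose that $m\ge(268/\beta)^3$ and $m^{2/3}\ge6\ln(4n/\delta)$, and let $T=\lceil2/(\eta\beta)\rceil$. Then for every dataset and every teacher, with probability at least $1-\delta$,
\[
\frac1T\sum_{t<T}R^{KL}(W(t))\le\beta .
\]
\end{theorem}

Call an even width $m$ \emph{sufficient} for $(\gamma,\epsilon)$ within time $\cT$ if the following holds. For every dataset with $n\le m$ and every teacher with margin $\gamma$, there is $\eta\in(0,1]$ such that, with probability at least $\frac12$, some GD iterate with $\eta t\le\cT$ has $R\le\epsilon$. Let $m^*(\gamma,\epsilon,\cT)$ be the least integer beyond which every even width is sufficient. Define $m^*_{KL}(\beta,\cT)$ in the same way, over all teachers and with the goal $R^{KL}\le\beta$.

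\begin{corollary}\label{cor}
Fix $\epsilon\in(0,\epsilon_0)$. As $\gamma,\beta\to0$,
\begin{align*}
m^*(\gamma,\epsilon,\cT)&=\tilde\Theta(\gamma^{-6})&&\text{for}\quad 27/(\gamma^2\epsilon)\le\cT\le\gamma^{-4}/\ln^7(1/\gamma),\\
m^*_{KL}(\beta,\cT)&=\tilde\Theta(\beta^{-3})&&\text{for}\quad 3/\beta\le\cT\le\beta^{-2}/\ln^7(1/\beta).
\end{align*}
Moreover, $m^*(\gamma,\epsilon,\infty)=\tilde\Omega(\gamma^{-3})$ and $m^*_{KL}(\beta,\infty)=\tilde\Omega(\beta^{-3/2})$.
\end{corollary}

\subsubsection{Comparison with Projected and Hard-label Training}

Our datasets and teachers satisfy all the assumptions of \citet{mandal}. Their result says that PGD reaches average error $\epsilon$, with probability $1-\delta$, using $O(\ln(n/\delta)/(\gamma^2\epsilon))$ neurons and time $O(1/(\gamma^2\epsilon))$. At width $m\approx\gamma^{-5/2}$, for example, PGD succeeds on the dataset of Theorem~\ref{thm:lower}(b), and GD never does. Nor is this failure due to a weak teacher. At the largest $\gamma$ allowed in (b), our teacher has the best possible margin up to a constant factor (Appendix~\ref{sec:teacher}).

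In (a) the situation is different. The teacher classifies every input correctly, but with much less than the best margin, and the student does better by ignoring it.

\begin{proposition}\label{prop:hard}
Take the dataset and width of Theorem~\ref{thm:lower}(a), and run GD with step size $\eta\le1$ on the hard-label risk $R^h(W)=\frac1n\sum_i\ln(1+e^{-y_if_i(W)})$. With probability at least $0.99$, some iterate with $\eta t=O(m^{1/3}\ln^2m)$ has $R(W(t))=0$.
\end{proposition}

With soft labels, the error on this dataset stays at least $\epsilon_0$ beyond time $m^{2/3}$.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

The dataset has a \emph{core}, made of three nearby inputs $\frac12(e_1+q\theta e_2)$, $q=0,1,2$, and the input $-\frac12e_1$. Only neurons in the wedge $\cW=\{w:w_1(w_1+2\theta w_2)<0\}$ have a kink among the three nearby inputs. The remaining inputs form three families of antipodal pairs.

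\textbf{Pushing neurons out of the wedge:} The first family creates the near-cancellation of Section~\ref{sec:prelim}. For a time of order $m^{1/3}$, the residuals follow the kernel dynamics, and every neuron in $\cW$ is pushed to its boundary.

\textbf{Opening a gap:} A neuron on the boundary could return. The other two families create a slow drift that reverses direction once. Each sign of $a_j$ sees an outward drift during one of the two stages, and the wedge ejects any neuron that drifts inward. In the end \emph{every} neuron is a definite distance from $\cW$.

\textbf{Keeping the gap open:} A potential function shows that the total motion toward $\cW$, over all later iterations, is smaller than this distance. So the student is affine on the three nearby inputs forever, which proves (b).

\textbf{A slowly decaying error:} The ejection sorts neurons by the sign of $a_jW_{j2}$. This leaves a spurious difference of order $\sqrt m\,\theta^2$ between the outputs at the nearby inputs. Undoing it takes time of order $\theta^{-2}$, which proves (a).

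\section{Conclusions}

Soft labels guarantee that a good student exists close to initialization. They do not guarantee that gradient descent keeps each neuron close, and a small fraction of the neurons can move far enough to spoil the fit. The worst-case saving proved by \citet{mandal} therefore depends on the projection as well as on the labels.

Two gaps remain. With unlimited training time, we only place the exponent of $1/\gamma$ between $3$ and $6$. Our classification bound is also sharp only for fixed $\epsilon$. The construction is a worst case for the scaling \eqref{eq:gd}: it depends on $m$, uses repeated and antipodal inputs, and has large constants.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

We first fix a small absolute constant $\zeta$ with $1/\zeta\in\mathbb N$, then a large constant $\tau\ge12$, and then let $m\to\infty$. The notation $O(\zeta)$ hides an absolute constant. The positive constants $C,c$, and those in all other $O(\cdot)$ terms, depend only on $\zeta$. The constants $C_\tau,c_\tau$ may also depend on $\tau$. All of these may change from line to line. Every $o(\cdot)$ is uniform in $\eta$ and $\gamma$.

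\subsection{The Dataset}

Let $L=\ln m$, $\kappa=m^{-1/6}$ and $N=\lceil m^{1/3}\rceil$. For an amplitude $A$, put
\[
\theta=A\kappa^2L^{-3/4},\qquad \rho=\sqrt A\,\kappa^2,\qquad S_*=\sqrt m\,\theta^2=A^2\kappa L^{-3/2}.
\]
In case (a), choose $A$ so that $S_*=100\gamma$. In case (b), let $A=L^{-1/4}$, so that $\gamma\le\theta/200$. In both cases $m^{-1/12}\le A\le L^{-1/4}$, and
\begin{equation}\label{eq:scales}
\theta\sqrt L=o(A\kappa^2),\qquad A\kappa^2=o(\rho),\qquad A\kappa^2=o(S_*),\qquad 100\gamma\le S_*=o(A\kappa).
\end{equation}

Let $K=\zeta^{-2}$ and $d=3+3K$. Split $\{4,\dots,d\}$ into sets $J_0,J_1,J_2$ of size $K$, and let $\tilde e=\sqrt{1-\kappa^2}\,e_1+\kappa e_3$. The inputs are as follows.
\begin{itemize}
\item \emph{Core:} $N$ copies of each of $x^{(q)}=\frac12(e_1+q\theta e_2)$, $q=0,1,2$, and $3N$ copies of $x^{(-)}=-\frac12e_1$.
\item \emph{Family $l\in\{0,1,2\}$:} for each of the $2K$ directions $u=\zeta\tilde e\pm e_k$ with $k\in J_l$, take $N_l$ copies of $u/2$ and $N_l$ copies of $-u/2$. Here $(N_0,N_1,N_2)=(N,2,1)$.
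\end{itemize}
Then $n=6N+4K(N+3)$, so $N/n\ge\epsilon_0:=1/(6+8K)$. It suffices to show that some core input is misclassified at each of the stated times. The superscripts $(q)$ and $(-)$ denote values at the core inputs.

\subsection{The Limiting Kernel}

Let $\bar x_i$ be $x_i$ with its second coordinate set to zero. Then $\bar x_i=\pm u/2$, where $u$ is $e_1$ or one of the $6K$ directions above. The $n_u$ examples with a given $u$ form a \emph{cluster}, and half of them have each sign. Put $h_u(w)=\sgn(w^\top u)\,u$ and $h_*=h_{e_1}$. The feature of $\bar x_i=\pm u/2$ is
\[
\psi_i(w)=\bar x_i\ind(w^\top\bar x_i>0)=\tfrac14\big(h_u(w)\pm u\big)\qquad(w^\top u\ne0).
\]
Let $V$ be the span of the $h_u$ and the constant maps $e_k$, $k\ne2$. Each $h_u$ is orthogonal to the constants. Give $\R^n$ the inner product $\ip r{r'}_n=\frac1n\sum_ir_ir_i'$, and define $\Psi:V\to\R^n$ by $(\Psi g)_i=\ip{\psi_i}g$. Its adjoint is $\Psi^*r=\frac1n\sum_ir_i\psi_i$. Set
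\begin{equation}\label{eq:Sigma}
\Gamma=\Psi\Psi^*,\qquad \Sigma=\Psi^*\Psi=\frac1{16n}\sum_un_u\,(u\otimes u+h_u\otimes h_u).
\end{equation}

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(i)] The Gram matrix of the maps spanning $V$ has eigenvalues in $[c,C]$. In particular, $\sup_w\norm{g(w)}\le C\norm g$ for $g\in V$.
\item[(ii)] The eigenvalues of $\Sigma$, and hence the nonzero eigenvalues of $\Gamma$, lie in $[c\kappa^2,1]$.
\item[(iii)] The indicator vector $\ind_+$ of the copies of $x^{(0)},x^{(1)},x^{(2)}$ lies in the range of $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Gram matrix is continuous in $\kappa$. At $\kappa=0$ the directions $u$ are pairwise non-parallel, so $h_u$ is the only spanning map that jumps across $u^\perp$. Hence the maps are linearly independent.

(ii) The upper bound follows from $\norm{\psi_i}\le1$. On the span of the $h_u$, the lower bound follows from (i) and $n_u/n\ge c\kappa^2$. On the constants, $\Sigma$ is the matrix
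\begin{equation}\label{eq:const}
\alpha_1e_1e_1^\top+\alpha_2\tilde e\tilde e^\top+\sum_l\sum_{k\in J_l}\frac{N_l}{4n}e_ke_k^\top,
\qquad \alpha_1=\frac{6N}{16n},\quad\alpha_2=\frac{\zeta^2(n-6N)}{16n}.
\end{equation}
Its $(e_1,e_3)$ block has trace $\alpha_1+\alpha_2$ and determinant $\alpha_1\alpha_2\kappa^2$. So the eigenvalues of this block satisfy $\Lambda_+\in[c,1]$ and $\Lambda_-\in[c\kappa^2,C\kappa^2]$.

(iii) Take $b\in\operatorname{span}(e_1,e_3)$ with $b^\top e_1=2$ and $b^\top\tilde e=0$. By (i), some $h$ in the span of the $h_u$ has $\ip{h_u}h=2\cdot\ind(u=e_1)$ for all $u$. Then $\Psi(b+h)=\ind_+$.
\end{proof}

Next we find the two slow eigenvectors that will open the gap. For $k\ge4$, let
\begin{equation}\label{eq:chi}
\chi_k(w)=\tfrac12\big(h_{\zeta\tilde e+e_k}+h_{\zeta\tilde e-e_k}\big)(w)=
\begin{cases}\zeta\sgn(w^\top\tilde e)\,\tilde e,&|w_k|<\zeta|w^\top\tilde e|,\\ \sgn(w_k)\,e_k,&|w_k|>\zeta|w^\top\tilde e|,\end{cases}
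\end{equation}
and let $H_l=\zeta\sum_{k\in J_l}\chi_k$.

\begin{lemma}\label{lem:modes}
There are $\alpha\ge\zeta/2$ and $v^{(1)},v^{(2)}\in V$ such that, for $l=1,2$:
\begin{enumerate}
\item[(i)] $\Sigma v^{(l)}=\frac{\lambda_l}{4n}v^{(l)}$, where $\lambda_1=2+O(\zeta)$ and $\lambda_2=1+O(\zeta)$;
\item[(ii)] $v^{(l)}=-\alpha h_*+H_l+\sum_{l'=0}^2O(\zeta)\,H_{l'}$;
\item[(iii)] $\ip{h_u}{v^{(l)}}=O(\kappa^2)$ if $u=e_1$ or $u$ is in family $0$, and $\ip{h_u}{v^{(l)}}=\zeta(\ind(l=l')+O(\zeta))$ if $u$ is in family $l'\in\{1,2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first case of \eqref{eq:chi} has probability $p=\frac2\pi\arctan\zeta$. Thus $\norm{\chi_k}^2=1-p+\zeta^2p$, $\ip{h_*}{\chi_k}=\zeta(p+o(1))$, and $0\le\ip{\chi_k}{\chi_{k'}}\le\zeta^2p$ for $k\ne k'$. Since $K\zeta^2=1$, the Gram matrix $M$ of $(h_*,H_0,H_1,H_2)$ is $I+O(\zeta)$. The number $\alpha:=\ip{h_*}{H_l}=p+o(1)$ does not depend on $l$ and lies in $[\zeta/2,\zeta]$.

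These four maps are invariant under sign changes and permutations of the coordinates within each $J_l$, applied to both argument and value. So for $g$ in their span and $u$ in family $l$,
\begin{equation}\label{eq:sym}
\ip{h_u}g=\zeta\ip{H_l}g .
\end{equation}
By \eqref{eq:Sigma} and \eqref{eq:sym}, $16n\Sigma$ preserves this span. It acts on coefficient vectors as $DM$, where $D=\diag(6N,4N,8,4)$. For large $m$,
\[
(DM)^{-1}=M^{-1}D^{-1}=\diag(0,0,\tfrac18,\tfrac14)+O(\zeta).
\]
The eigenvalues $\frac18$ and $\frac14$ of the diagonal matrix are simple. Hence $DM$ has real eigenvalues $4\lambda_1=8+O(\zeta)$ and $4\lambda_2=4+O(\zeta)$, with eigenvectors within $O(\zeta)$ of the third and fourth unit vectors. These define $v^{(1)},v^{(2)}$ and give (i).

The first two rows of the eigenvalue equation show that $\ip{h_*}{v^{(l)}}$ and $\ip{H_0}{v^{(l)}}$ are $O(1/N)$. Together with \eqref{eq:sym} and $M=I+O(\zeta)$, this gives (iii). The first row of $M$ is $(1,\alpha,\alpha,\alpha)$, so the coefficient of $h_*$ is $-\alpha(1+O(\zeta))+O(1/N)$. Rescaling $v^{(l)}$ by a factor $1+O(\zeta)$ gives (ii).
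\end{proof}

\subsection{The Teacher and the Kernel Trajectory}\label{sec:teacher}

Let $v_0=A(-e_3+2v^{(1)}-v^{(2)})$ and $\bar z=\Psi v_0$. Then $\sup_w\norm{v_0(w)}\le CA$, and Lemma~\ref{lem:modes}(iii) gives
\begin{equation}\label{eq:zbar}
\bar z_i=\begin{cases}
O(A\kappa^2)&\text{in the core},\\
\mp\frac14\zeta A\kappa+O(A\kappa^2)&\text{at $\pm u/2$ in family }0,\\
\frac14\zeta A\,(2+O(\zeta))&\text{in family }1,\\
\frac14\zeta A\,(-1+O(\zeta))&\text{in family }2.
\end{cases}
\end{equation}
We correct $v_0$ so that the core logits are exactly
\begin{equation}\label{eq:core}
(z^{(0)},z^{(1)},z^{(2)},z^{(-)})=\begin{cases}(\gamma,\gamma,\gamma,\gamma)&\text{in case (a)},\\(\gamma,-\gamma,\gamma,\gamma)&\text{in case (b)}.\end{cases}
\end{equation}
Recall the wedge $\cW=\{w:w_1(w_1+2\theta w_2)<0\}$. For $q=1,2$, let $\iota_q(w)=\ind(w^\top x^{(q)}>0)-\ind(w^\top x^{(q-1)}>0)$. The supports of $\iota_1$ and $\iota_2$ partition $\cW$ up to a null set, and each has measure $(1+o(1))\theta/\pi$. The teacher is
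\[
v(w)=v_0(w)+e_1\Big[b_1\iota_1(w)+b_2\iota_2(w)+\ind(w\notin\cW)\big(b_+\ind(w_1>0)+b_-\ind(w_1<0)\big)\Big].
\]
Since $v$ has no $e_2$ component,
\[
z^{(q)}-z^{(q-1)}=\tfrac12\E[\iota_q\,e_1^\top v_0]+\tfrac12b_q\E[\iota_q^2].
\]
We can therefore match the differences in \eqref{eq:core} with $|b_q|\le CA$ in case (a), and with $|b_q|\le CA+16\gamma/\theta\le\frac12$ in case (b). The coefficient $b_+$ shifts $z^{(0)},z^{(1)},z^{(2)}$ equally and leaves $z^{(-)}$ unchanged. Among the core logits, $b_-$ shifts only $z^{(-)}$. So \eqref{eq:core} holds for some $b_\pm=O(\gamma+A\kappa^2)$.

For large $m$ we have $\sup_w\norm{v(w)}\le1$. Families $1$ and $2$ make up an $O(\kappa^2)$ fraction of the examples, so by \eqref{eq:scales} and \eqref{eq:zbar},
\begin{equation}\label{eq:z}
\norm{z-\bar z}_\infty=O(\gamma+A\kappa^2)=o(A\kappa),\qquad\norm z_\infty\le CA,\qquad\norm z_n+\norm{\bar z}_n\le CA\kappa .
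\end{equation}
Set $y_i=\sgn z_i$. Outside the core $|z_i|\ge cA\kappa\ge\gamma$, so $v$ has margin $\gamma$. (Every teacher has $|z^{(1)}-z^{(0)}|\le\theta$. In case (b), therefore, no teacher has margin above $\theta/2$.)

We will compare GD with the \emph{kernel trajectory}
\[
v_t=(I-\tfrac\eta4\Sigma)^tv_0,\qquad\bar r_t=\tfrac14\Psi v_t,\qquad\bar g_t=\Psi^*\bar r_t .
\]
It satisfies $\bar r_{t+1}=(I-\frac\eta4\Gamma)\bar r_t$ and $\eta\bar g_t=v_t-v_{t+1}$. Expanding in eigenvectors and using $\dim V\le C$, we get
\begin{equation}\label{eq:ideal}
\norm{\bar r_t}_n\le CA\kappa\,e^{-c\kappa^2\eta t},\qquad\sum_{t\ge0}\eta\norm{\bar g_t}\le CA .
\end{equation}
With $\nu_l=1-\eta\lambda_l/(16n)$, the map $v_t$ is $A(2\nu_1^tv^{(1)}-\nu_2^tv^{(2)})$ plus a constant map. By \eqref{eq:const}, the first coordinate of that constant is
\begin{equation}\label{eq:X}
X_t=A\kappa\,\alpha_2\sqrt{1-\kappa^2}\;\frac{(1-\eta\Lambda_-/4)^t-(1-\eta\Lambda_+/4)^t}{\Lambda_+-\Lambda_-}.
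\end{equation}
Let $T_1=\lceil16n\tau/\eta\rceil$, so that $\tau\le\kappa^2\eta T_1\le C_\tau$. For $t\le T_1$, \eqref{eq:X} gives $X_t\ge c_\tau A\kappa\min(1,\eta t)$. Also $\bar r^{(q)}_t=\frac1{16}(X_t+\ip{h_*}{v_t})$, and $|\ip{h_*}{v_t-v_0}|\le CA\kappa^2\min(1,\eta t)$ by Lemma~\ref{lem:modes}(iii). Hence, for $q=0,1,2$ and $t\le T_1$,
\begin{equation}\label{eq:push}
\bar r^{(q)}_0=O(A\kappa^2),\qquad\bar r^{(q)}_t-\bar r^{(q)}_0\ge c_\tau A\kappa\min(1,\eta t).
\end{equation}

\subsection{Properties of the Initialization}

Call neuron $j$ \emph{regular} if $|W_j(0)^\top u|>4\rho$ for every cluster direction $u$. Call it \emph{central} if $|W_{j1}(0)|\le3\rho$.

\begin{lemma}\label{lem:init}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(E1)] Every entry of $W(0)$ is at most $2\sqrt L$ in absolute value. At most $Cm\rho$ neurons are not regular, and at least $m/3$ have $W_{j1}(0)>4\rho$.
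\item[(E2)] $\big|\frac1m\sum_jg(W_j(0))^\top g'(W_j(0))-\ip g{g'}\big|\le\rho\norm g\norm{g'}$ for all $g,g'\in V$.
\item[(E3)] Every central neuron has $|W_{j2}(0)|>\kappa^4$, and has $|W_{jk}(0)|\le\kappa L$ for at most four indices $k\ge4$.
\item[(E4)] $\sum_{j\le m/2}|W_{j2}(0)|\,\ind(W_j(0)\in\cW)=(1+o(1))\,m\theta/\sqrt{2\pi}$. At most $C\sqrt m$ neurons have $\min(|W_{j1}(0)|,|W_{j1}(0)+2\theta W_{j2}(0)|)\le m^{-1/2}$.
\item[(E5)] $W_j(t)^\top x_i\ne0$ for all $i,j,t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (E1) is a union bound. The rest of (E1), and (E4), follow from Chebyshev's inequality over the $m/2$ independent neurons, since $m\rho$ and $m\theta$ tend to infinity. For (E2), apply Chebyshev's inequality to each pair of spanning maps, and use $m^{-1/2}=o(\rho)$ and Lemma~\ref{lem:kernel}(i). The probability that (E3) fails is at most $Cm\rho(\kappa^4+(\kappa L)^5)=o(1)$.

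For (E5), fix $a$, $t$ and the activation patterns at all times before $t$. With these patterns frozen, \eqref{eq:gd} makes $W_j(t)^\top x_i$ a real-analytic function of the $m/2$ free initial vectors. This function differs from $W_j(0)^\top x_i$ by at most $t$, so it is not identically zero and its zero set is null. There are countably many choices of $a,t,i,j$ and the patterns.
\end{proof}

From now on we assume (E1)--(E5). Write $g_t=\Psi^*r_t$, $f_t=(f_i(W(t)))_{i\le n}$ and $\Delta f_t=f_{t+1}-f_t$. Directly from \eqref{eq:gd},
\begin{equation}\label{eq:crude}
\norm{G_t(w)}\le\norm{r_t}_n,\qquad|e_2^\top G_t(w)|\le\theta\norm{r_t}_n,\qquad\norm{\Delta f_t}_\infty\le\eta\norm{r_t}_n .
\end{equation}
For a neuron at $w\notin\cW$, the inputs $x^{(0)},x^{(1)},x^{(2)}$ have the same activation, so
\begin{equation}\label{eq:outside}
G_t(w)=g_t(w)+\frac{\theta N}{2n}\big(r^{(1)}_t+2r^{(2)}_t\big)\ind(w_1>0)\,e_2 .
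\end{equation}
We also need to linearize the sigmoid. Suppose that $\norm{r_t}_n\le CA\kappa$. Then $\norm{r_t}_\infty\le\sqrt n\norm{r_t}_n\le CA$, and so $|f_{t,i}|\le C(|z_i|+|r_{t,i}|)$. By \eqref{eq:z} and \eqref{eq:crude}, both $f_t$ and $f_{t+1}$ are $O(A)$ in $\norm\cdot_\infty$ and $O(A\kappa)$ in $\norm\cdot_n$. Since $|\mu'(s)-\frac14|\le s^2$, it follows that
\begin{equation}\label{eq:link}
\norm{r_{t+1}-r_t+\tfrac14\Delta f_t}_n\le CA^2\kappa\,\norm{\Delta f_t}_\infty .
\end{equation}
Finally, define the defect $\xi_t$ by
\begin{equation}\label{eq:defect}
r_{t+1}=(I-\tfrac\eta4\Gamma)r_t+\xi_t .
\end{equation}

\subsection{Tracking the Kernel Trajectory up to Time $T_1$}

\begin{lemma}\label{lem:track}
Uniformly over $t\le T_1$ and all neurons $j$:
\begin{enumerate}
\item[(i)] $\norm{W_j(t)-W_j(0)}\le\rho/2$ and $|W_{j2}(t)-W_{j2}(0)|\le\theta\rho$;
\item[(ii)] $\norm{r_t-\bar r_t}_n=o(A\kappa)$, $\sum_{s<t}\eta\norm{g_s-\bar g_s}=o(A)$, and $\norm{\xi_s}_n\le C\eta A\kappa^2$ for $s<t$;
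\item[(iii)] $f^{(0)}_t\le0$, and if $\eta t\ge1$ then $r^{(q)}_t\ge c_\tau A\kappa$ for $q=0,1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f_0=0$, \eqref{eq:z} gives $\norm{r_0-\bar r_0}_n=o(A\kappa)$. Assume inductively that $\norm{r_s-\bar r_s}_n\le A\kappa$ for all $s<t$. Then $\norm{r_s}_n\le CA\kappa$ for these $s$. By \eqref{eq:crude}, up to time $t$ each neuron moves by at most $C\eta T_1A\kappa/\sqrt m\le C_\tau A\kappa^2\le\rho/2$, and its second coordinate moves by at most $\theta$ times this bound. This gives (i).

By (i), (E1) and \eqref{eq:scales}, up to time $t$ a regular neuron is active on $x_i$ exactly when $W_j(0)$ is active on $\bar x_i$. For such a neuron and $s<t$,
\[
\phi_i(W_j(s))=\psi_i(W_j(0))+O(\theta),\qquad G_s(W_j(s))=g_s(W_j(0))+O(\theta\norm{r_s}_n).
\]
Each of the remaining $O(m\rho)$ neurons changes $f_i$ by at most $\eta\norm{r_s}_n/m$ in one step. So (E2) gives $\norm{\Delta f_s-\eta\Psi g_s}_\infty\le C\rho\eta\norm{r_s}_n$. Combining this with \eqref{eq:link},
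\begin{equation}\label{eq:xi1}
\norm{\xi_s}_n\le C\eta\big(\rho A\kappa+A^2\kappa\norm{g_s}\big)\le C\eta A\kappa^2 .
\end{equation}
Let $\Xi=\norm{r_0-\bar r_0}_n+\sum_{s<t}\norm{\xi_s}_n$. By \eqref{eq:defect}, $\norm{r_t-\bar r_t}_n\le\Xi$. The operator $\Gamma$ has at most $C$ nonzero eigenvalues, each at least $c\kappa^2$. Hence for every $b\in\R^n$,
\[
\sum_{s\ge0}\eta\norm{\Psi^*(I-\tfrac\eta4\Gamma)^sb}\le C\norm b_n/\kappa ,
\]
and therefore $\sum_{s<t}\eta\norm{g_s-\bar g_s}\le C\Xi/\kappa$. We now sum the first bound in \eqref{eq:xi1}, using \eqref{eq:ideal} and $\eta T_1\rho=o(1)$:
\[
\Xi\le o(A\kappa)+CA^2\kappa\,(A+\Xi/\kappa).
\]
Since $A\to0$, this gives $\Xi=o(A\kappa)$. The induction closes and (ii) follows.

By \eqref{eq:defect} and (ii), one step changes $r_s-\bar r_s$ by $o(\eta A\kappa)$. So its total change up to time $t$ is $o(A\kappa)\min(1,\eta t)$ in $\norm\cdot_n$. The same holds for each core entry, because each core input makes up at least an $\epsilon_0$ fraction of the data. Now (iii) follows from \eqref{eq:push} and the identity $r^{(0)}_t-r^{(0)}_0=\frac12-\mu(f^{(0)}_t)$.
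\end{proof}

\subsection{Emptying the Wedge}

For a weight vector $w$, write $Y=w_1$ and $Y'=w_1+2\theta w_2$, and let
\[
\gap(w)=\max\{0,\ \min(Y,Y'),\ \min(-Y,-Y')\}.
\]
This vanishes on $\cW$. Let $I_+=\{j:W_{j1}(T_1)>0\}$. By (E1) and Lemma~\ref{lem:track}(i), $|I_+|\ge m/3$. Define
\[
S_t=\frac\theta{2\sqrt m}\sum_{j\in I_+}a_jW_{j2}(t).
\]

\begin{lemma}\label{lem:gap}
Every neuron satisfies $\gap(W_j(T_1))\ge\zeta A/(30\sqrt m)$. Moreover, $S_{T_1}=(1+o(1))\,S_*/(2\sqrt{2\pi})$.
\end{lemma}

\begin{proof}
Up to time $T_1$, every neuron has $|Y-Y'|\le\ell:=6\theta\sqrt L=o(\rho)$. A neuron that is not central therefore keeps the sign of $Y$ and has gap at least $\rho$, which is larger than $A/\sqrt m$.

Fix a central neuron $w(t)=W_j(t)$. By (E3) and $\theta\rho=o(\kappa^4)$, the sign $\varsigma=a_j\sgn w_2(t)$ is constant for $t\le T_1$. Call step $t$ \emph{inside} if $w(t)\in\cW$, and \emph{outside} otherwise.

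\emph{Step 1: few steps are inside.} We have
\[
e_1^\top G_t(w)=e_1^\top g_t(w)+\frac N{2n}\sum_{q=1}^2r^{(q)}_t\big(\ind(w^\top x^{(q)}>0)-\ind(w_1>0)\big).
\]
For $w\in\cW$, the difference of indicators equals $\sgn w_2$ when $q=2$, and equals $\sgn w_2$ or $0$ when $q=1$. Put
\[
\omega=\frac{c_\tau\eta A\kappa}{\sqrt m},\qquad
\delta_t=\frac{C\eta}{\sqrt m}\Big(\norm{g_t}+\theta^2A\kappa+A\kappa\,\ind(\eta t<1)\Big),
\]
with $c_\tau\le1$. By Lemma~\ref{lem:track}(iii), Lemma~\ref{lem:kernel}(i) and \eqref{eq:crude}, the increment $\Delta$ of either $\varsigma Y$ or $\varsigma Y'$ at step $t<T_1$ satisfies
\begin{equation}\label{eq:incr}
\Delta\ge\omega-\delta_t\quad\text{(inside)},\qquad|\Delta|\le\delta_t\quad\text{(outside)}.
\end{equation}
By \eqref{eq:ideal} and Lemma~\ref{lem:track}(ii), $\sum_{t<T_1}\delta_t\le CA/\sqrt m$.

Clip $\varsigma Y$ to the interval $[-\ell,\ell+\omega]$. At an inside step $|Y|\le\ell$, so the clipped value rises by at least $\omega-\delta_t$. At an outside step it falls by at most $\delta_t$. The number $T_{\rm in}$ of inside steps thus satisfies $\omega T_{\rm in}\le2\ell+\omega+CA/\sqrt m$. That is,
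\begin{equation}\label{eq:Tin}
\eta T_{\rm in}\le C_\tau\big(\kappa^{-2}L^{-1/4}+\kappa^{-1}\big)=o(\kappa^{-2}).
\end{equation}

\emph{Step 2: the drift opens a gap.} An inside step cannot decrease the gap, which is zero before the step. By \eqref{eq:crude} and \eqref{eq:outside}, an outside step changes $\sqrt m\gap(w)$ by at least
\begin{equation}\label{eq:gapstep}
\eta\,a_j\sgn(w_1)\,e_1^\top g_t(w)-C\eta\theta^2A\kappa .
\end{equation}
Summed over $t<T_1$, the last term is $o(A)$. By Lemma~\ref{lem:track}(ii), replacing $g_t$ by $\bar g_t$ also costs $o(A)$ in total. The constant part of $\eta\bar g_t=v_t-v_{t+1}$ contributes at most $\sum_t|X_t-X_{t+1}|\le CA\kappa=o(A)$. The rest of $\eta\bar g_t$ is
\[
A\big[2(\nu_1^t-\nu_1^{t+1})\,v^{(1)}-(\nu_2^t-\nu_2^{t+1})\,v^{(2)}\big].
\]
For our central neuron, $|w^\top\tilde e|\le4\rho+3\kappa\sqrt L$. By \eqref{eq:chi}, $e_1^\top\chi_k(w)\ne0$ then forces $|W_{jk}(0)|\le\kappa L$. By (E3), this happens for at most four $k$. Lemma~\ref{lem:modes}(ii) therefore gives
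\[
\big|\sgn(w_1)\,e_1^\top v^{(l)}(w)+\alpha\big|\le8\zeta^2\qquad(l=1,2).
\]
Let $F_t=2\nu_1^t-\nu_2^t$. We have shown that \eqref{eq:gapstep} equals $-a_jA\alpha(F_t-F_{t+1})$, up to errors whose absolute values sum to at most $24A\zeta^2+o(A)$. Since $|F_t-F_{t+1}|\le C\eta\kappa^2$, \eqref{eq:Tin} shows that these differences sum to $o(1)$ over the inside steps. Consequently, for every $t_0\le T_1$,
\[
\sqrt m\,\gap(w(T_1))\ge-a_jA\alpha\,(F_{t_0}-F_{T_1})-24A\zeta^2-o(A).
\]
Here $|F_{T_1}|\le3e^{-\tau/2}\le0.01$. If $a_j=-1$, take $t_0=0$, where $F_{t_0}=1$. If $a_j=1$, take $t_0=\lceil16n\ln4/\eta\rceil$, where $F_{t_0}=-\frac18+O(\zeta)$. For small $\zeta$, in both cases the right side is at least $A(\alpha/10-24\zeta^2-o(1))\ge\zeta A/30$.

\emph{Step 3: the value of $S_{T_1}$.} Consider twins $j$ and $j+m/2$ that start with $\min(|Y|,|Y'|)>m^{-1/2}$, and note that $\sum_t\delta_t<m^{-1/2}$. If they start outside $\cW$, they keep the sign of $Y$, by \eqref{eq:incr} or because they are not central. Their terms in $\sum_{j\in I_+}a_jW_{j2}(0)$ then cancel.

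If they start in $\cW$, they are central. For each twin, one of $\varsigma Y,\varsigma Y'$ starts above $m^{-1/2}$, and by \eqref{eq:incr} it is still positive at time $T_1$. The gap is positive at that time, so $\sgn Y=\varsigma$. Thus $I_+$ contains exactly the twin with $a_j=\sgn W_{j2}(0)$, and the pair contributes $|W_{j2}(0)|$.

By (E1) and (E4), the remaining neurons contribute $O(\sqrt{mL})=o(m\theta)$. Replacing $W_{j2}(0)$ by $W_{j2}(T_1)$ changes the sum by at most $m\theta\rho=o(m\theta)$. The formula for $S_{T_1}$ now follows from (E4).
\end{proof}

\subsection{The Wedge Stays Empty Forever}

For $t\ge T_1$, let $\Delta S_t=S_{t+1}-S_t$ and
\[
\mathcal L_t=\sum_{T_1\le s<t}\big(\kappa\eta\norm{g_s}+|\Delta S_s|\big).
\]

\begin{lemma}\label{lem:forever}
If $\tau$ is large enough, then the following hold for all $t\ge T_1$.
\begin{enumerate}
\item[(i)] For every neuron, $Y$ and $Y'$ have the same signs as at time $T_1$. Consequently $f^{(q)}_t=f^{(0)}_t+qS_t$ for $q=0,1,2$.
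\item[(ii)] $\norm{r_t}_n\le A\kappa$, $\mathcal L_t\le A\kappa$ and $\norm{\xi_t}_n\le C\eta A\kappa^2$.
\item[(iii)] $S_{t+1}=(1-\eta\theta^2\vartheta_t)S_t+O(\eta\theta^2\norm{g_t}/\kappa)$ for some $\vartheta_t\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_1\le1$ be a small constant depending only on $\zeta$. We prove by induction that (i), $\norm{r_t}_n\le A\kappa$ and $\mathcal L_t\le c_1A\kappa$ hold for all $t\ge T_1$. By \eqref{eq:scales}, \eqref{eq:ideal} and Lemmas~\ref{lem:track} and~\ref{lem:gap},
\begin{equation}\label{eq:start}
\norm{r_{T_1}}_n+|S_{T_1}|\le\big(Ce^{-c\tau}+o(1)\big)A\kappa .
\end{equation}
This and Lemma~\ref{lem:gap} give the base case. Assume the three claims up to time $t$, and let $T_1\le s\le t$.

\emph{Signs.} No neuron is in $\cW$ at time $s$, so \eqref{eq:outside} applies to all of them. It gives
\begin{equation}\label{eq:dS}
\Delta S_s=\eta\theta^2\,\frac{|I_+|}m\,\frac N{4n}\,\big(r^{(1)}_s+2r^{(2)}_s\big).
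\end{equation}
It also shows that step $s$ changes $\theta W_{j2}$ by at most $C|\Delta S_s|/\sqrt m$, and the other coordinates of $W_j$ by at most $C\eta\norm{g_s}/\sqrt m$. We bound the steps before $t$ by $\mathcal L_t$, and step $t$ by \eqref{eq:crude}. Between times $T_1$ and $t+1$, the quantities $Y$, $Y'$ and the coordinates other than the second then move by at most $C(c_1+\kappa)A/\sqrt m$. For small $c_1$, this is less than the gap in Lemma~\ref{lem:gap}, so (i) holds at time $t+1$. It is also less than $\rho/2$, so regular neurons keep their initial activations on all the $\bar x_i$.

\emph{Residuals.} The value $f(\bar x_i;W)$ does not involve second coordinates. The other coordinates of $W_j$ move by $\eta a_jg_s(W_j(s))/\sqrt m$, and $g_s(W_j(s))=g_s(W_j(0))$ for regular $j$. By (E1), (E2) and Lemma~\ref{lem:kernel}(i), step $s$ changes $f(\bar x_i;W)$ by $\eta(\Psi g_s)_i+O(\rho\eta\norm{g_s})$. By (i), it changes $f_i-f(\bar x_i;W)$ by at most $2|\Delta S_s|$. With \eqref{eq:link}, this gives
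\begin{equation}\label{eq:xi2}
\norm{\xi_s}_n\le C(\rho+A^2\kappa)\,\eta\norm{g_s}+C|\Delta S_s| .
\end{equation}
Let $P$ be the orthogonal projection onto the range of $\Psi$. It commutes with $\Gamma$. By Lemma~\ref{lem:kernel}(ii),
\[
\norm{(I-\tfrac\eta4\Gamma)Pr_s}_n^2\le\norm{Pr_s}_n^2-\tfrac\eta4\norm{g_s}^2,\qquad\norm{g_s}\ge c\kappa\norm{Pr_s}_n .
\]
We take square roots and add \eqref{eq:xi2}. Since $\rho+A^2\kappa=o(\kappa)$,
\begin{equation}\label{eq:lyap1}
\norm{Pr_{s+1}}_n\le\norm{Pr_s}_n-c\kappa\eta\norm{g_s}+C|\Delta S_s| .
\end{equation}

\emph{The recursion for $S$.} In \eqref{eq:dS}, write
\[
r^{(1)}_s+2r^{(2)}_s=\big(r^{(0)}_s+r^{(1)}_s+r^{(2)}_s\big)+\big(r^{(2)}_s-r^{(0)}_s\big).
\]
The first bracket is $\frac nN\ip{\ind_+}{r_s}_n$. By Lemma~\ref{lem:kernel}(iii), it is $O(\norm{Pr_s}_n)=O(\norm{g_s}/\kappa)$. Since $z^{(2)}=z^{(0)}$, the second bracket is $\mu(f^{(0)}_s)-\mu(f^{(0)}_s+2S_s)$, which is $-S_s$ times a number in $[0,\frac12]$. This proves (iii) at time $s$, and hence
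\begin{equation}\label{eq:lyap2}
|S_{s+1}|\le|S_s|-|\Delta S_s|+C\eta\theta^2\norm{g_s}/\kappa .
\end{equation}

\emph{Closing the induction.} We have $\theta^2/\kappa=o(\kappa)$. By \eqref{eq:lyap1} and \eqref{eq:lyap2}, for a large enough $C'$ depending only on $\zeta$, the potential $\norm{Pr_s}_n+C'|S_s|$ drops by at least $c(\kappa\eta\norm{g_s}+|\Delta S_s|)$ at step $s$. Summing over $s$, and then using \eqref{eq:defect} and \eqref{eq:xi2}, we obtain
\[
\mathcal L_{t+1}\le C\big(\norm{r_{T_1}}_n+|S_{T_1}|\big),\qquad\norm{r_{t+1}}_n\le\norm{r_{T_1}}_n+C\mathcal L_{t+1}.
\]
None of these constants depends on $\tau$ or $t$. By \eqref{eq:start}, a large enough $\tau$ closes the induction. The bound on $\xi_t$ in (ii) follows from \eqref{eq:dS}, \eqref{eq:xi2} and $\norm{g_t}\le\norm{r_t}_n\le A\kappa$.
\end{proof}

\subsection{Final Steps of the Proof of Theorem~\ref{thm:lower}}

In both cases $x^{(0)}$ has label $+1$. By Lemma~\ref{lem:track}(iii), it is misclassified at every $t\le T_1$. Now let $t\ge T_1$.

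\textbf{Case (b).} By Lemma~\ref{lem:forever}(i), $f^{(1)}_t=\frac12(f^{(0)}_t+f^{(2)}_t)$. The three labels are $+1,-1,+1$, so at least one of these inputs is misclassified.

\textbf{Case (a).} Suppose that $\eta t\le\sqrt m/(200\gamma)=\frac12\theta^{-2}$. The error terms in Lemma~\ref{lem:forever}(iii) sum to $O(\theta^2\mathcal L_t/\kappa^2)=O(\theta^2A/\kappa)=o(S_*)$. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:Slow}
S_t\ge\tfrac12S_{T_1}-o(S_*)\ge S_*/12 .
\end{equation}

We next show that the mean residual over the core is much smaller than $S_*$. Let $Q$ be the orthogonal projection onto the vectors that vanish on families $1$ and $2$ and are constant on each remaining cluster. For $b$ in the range of $Q$, the map $\Psi^*b=\sum_u\frac{n_u}{4n}b_uh_u$ has no constant part, and $\norm{\Psi^*b}\ge c\norm b_n$ by Lemma~\ref{lem:kernel}(i). For $b$ in the kernel of $Q$, only the $O(1)$ examples of families $1$ and $2$ contribute to the non-constant part of $\Psi^*b$. That part has norm at most $C\norm b_n/\sqrt n\le C\kappa\norm b_n$. Therefore
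\[
Q\Gamma Q\succeq cQ,\qquad\norm{Q\Gamma(I-Q)}\le C\kappa .
\]
By \eqref{eq:defect}, Lemma~\ref{lem:track}(ii) and Lemma~\ref{lem:forever}(ii), for all $s\ge0$,
\[
\norm{Qr_{s+1}}_n\le(1-c\eta)\norm{Qr_s}_n+C\eta A\kappa^2 .
\]
Since $\eta T_1\ge\kappa^{-2}$, this gives $\norm{Qr_t}_n\le CA\kappa^2$. By \eqref{eq:scales},
\begin{equation}\label{eq:pinned}
r^{(0)}_t+r^{(1)}_t+r^{(2)}_t+3r^{(-)}_t=o(S_*).
\end{equation}

Suppose that $x^{(0)}$ and $x^{(-)}$ are both classified correctly, so that $f^{(0)}_t>0$ and $f^{(-)}_t>0$. By \eqref{eq:Slow} and Lemma~\ref{lem:forever}(i), $f^{(q)}_t\ge qS_*/12$. All four core logits equal $\gamma=S_*/100$. Hence $r^{(-)}_t\le\gamma/4$ and $r^{(q)}_t\le\gamma/4-qS_*/60$. The left side of \eqref{eq:pinned} is then at most
\[
\tfrac32\gamma-\tfrac1{20}S_*=-0.035\,S_*,
\]
a contradiction. So a core input is misclassified at time $t$.

It remains to choose $m_0$ so that all the estimates above hold and the event of Lemma~\ref{lem:init} has probability at least $0.99$. \qed

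\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:hard}}

This appendix follows the method of \citet{jt} and \citet{jlt}, with the comparator used by \citet{mandal}. Given a teacher $v$ with logits $z_i$, and $B\in[1,m^{1/6}]$, let
\[
\overline W_j=W_j(0)+\frac{Ba_j}{\sqrt m}\,v(W_j(0)),\qquad
\bar f_i(W)=\frac1{\sqrt m}\sum_ja_j\,\phi_i(W_j)^\top\overline W_j .
\]
Note that $\norm{\overline W-W(0)}_F\le B$.

\begin{lemma}\label{lem:lin}
If $m^{2/3}\ge6\ln(4n/\delta)$, then with probability at least $1-\delta$ we have $|\bar f_i(W)-Bz_i|\le23B^2m^{-1/6}$ for all $i$ and all $W$ with $\norm{W-W(0)}_F\le3B$.
\end{lemma}

\begin{proof}
Fix $i$, and let $h=m^{-1/3}$ and $Z_j=|W_j(0)^\top x_i|/\norm{x_i}$. By the symmetry of the initialization, $\bar f_i(W(0))/B$ is an average of $m/2$ independent variables in $[-1,1]$ with mean $z_i$. By the Hoeffding and Chernoff bounds, with probability at least $1-3e^{-m^{2/3}/6}$ this average is within $m^{-1/6}$ of $z_i$, and at most $2mh$ neurons have $Z_j\le h$. Take a union bound over $i$.

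A neuron whose activation on $x_i$ differs between $W$ and $W(0)$ has $Z_j\le\norm{W_j-W_j(0)}$. It changes $\bar f_i$ by at most $(Z_j+h)/\sqrt m$. Those with $Z_j\le h$ contribute at most $4mh^2/\sqrt m=4m^{-1/6}$ in total. The others satisfy $Z_j+h\le2\norm{W_j-W_j(0)}^2/h$, so they contribute at most $18B^2m^{-1/6}$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\mathcal R$ be $R^{KL}$ or $R^h$, and let $\beta,\eta\in(0,1]$. Suppose that the outputs $(\bar f_i(W))_{i\le n}$ have risk at most $\beta/4$ whenever $\norm{W-W(0)}_F\le3B$. Then GD on $\mathcal R$ satisfies $\frac1T\sum_{t<T}\mathcal R(W(t))\le\beta$ for $T=\lceil2B^2/(\eta\beta)\rceil$.
\end{lemma}

\begin{proof}
Both losses are convex in the output, and both satisfy $\norm{\nabla\mathcal R}_F^2\le\mathcal R$. For $R^{KL}$ this follows from Pinsker's inequality. For $R^h$ it holds because the derivative of the logistic loss is bounded in absolute value both by $1$ and by the loss. Also, the inner product of $\nabla f_i(W)$ with $W-\overline W$ is $f_i(W)-\bar f_i(W)$. So as long as $\norm{W(t)-W(0)}_F\le3B$,
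\[
\norm{W(t+1)-\overline W}_F^2\le\norm{W(t)-\overline W}_F^2-\eta\,\mathcal R(W(t))+\eta\beta/2 .
\]
By induction, $\norm{W(t)-\overline W}_F^2\le B^2+\eta T\beta/2\le4B^2$ for $t\le T$, so the condition always holds. Summing over $t<T$ bounds the average risk by $B^2/(\eta T)+\beta/2\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $B=1$. We have $\mathrm{KL}(\mu(z)\Vert\mu(f))\le(z-f)^2/8$. By Lemma~\ref{lem:lin}, the outputs $\bar f_i(W)$ have risk at most $67m^{-1/3}\le\beta/4$. Now apply Lemma~\ref{lem:descent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
In case (a), the label takes a single value $y_u$ on the core and on each cluster of families $1$ and $2$. In family $0$, the input $\pm u/2$ has label $\mp1$. By Lemma~\ref{lem:kernel}(i), there is $h$ in the span of the $h_u$, with $\sup_w\norm{h(w)}\le C$, such that $\ip{h_u}h=0$ in family $0$ and $\ip{h_u}h=2y_u$ otherwise. Then $y_i\ip{\psi_i}{h-e_1}\ge\zeta/5$ for all $i$. Replacing $\psi_i$ by $\phi_i$ changes this by $O(\theta)$. So a multiple of $h-e_1$ is a teacher whose margin is an absolute constant $\gamma_0>0$.

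Apply Lemma~\ref{lem:lin} to this teacher, with $\delta=0.01$, $\beta=1/(2n)$ and $B=\gamma_0^{-1}\ln(4e/\beta)=O(\ln m)$. After increasing $m_0$ if necessary, we get $y_i\bar f_i(W)\ge B\gamma_0-1$, so these outputs have logistic risk at most $\beta/4$. By Lemma~\ref{lem:descent}, some iterate with $\eta t\le2B^2/\beta=O(m^{1/3}\ln^2m)$ has $R^h\le1/(2n)<(\ln2)/n$. That iterate makes no errors.
\end{proof}

\section{Proof of Corollary~\ref{cor}}

For the upper bounds, use Theorem~\ref{thm:upper} with $\delta=\frac12$. Its condition involving $n$ holds for large $m$ because $n\le m$. For classification, take $\beta=\gamma^2\epsilon/13$ and apply \eqref{eq:pinsker}.

For the lower bounds, let $m$ be the largest even integer with $\gamma\le m^{-1/6}/(200\ln^2m)$. Then $m=\Theta(\gamma^{-6}/\ln^{12}(1/\gamma))$. By Theorem~\ref{thm:lower}(a), this width is not sufficient within time $\sqrt m/(200\gamma)=\Theta(\gamma^{-4}/\ln^6(1/\gamma))$. Similarly, the largest even $m$ allowed in Theorem~\ref{thm:lower}(b) is $\Theta(\gamma^{-3}/\ln^3(1/\gamma))$, and it is not sufficient within any time. For the KL risk, use the same instances with $\gamma^2=14\beta/\epsilon_0$, on which $R^{KL}\ge\epsilon_0\gamma^2/13>\beta$. \qed

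\end{document}
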